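\documentclass[twocolumn,amsmath,amssymb,aps,secnumarabic,%
    nofootinbib]{revtex4}
\usepackage{times,mathptmx,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\injects}{\hookrightarrow}

\newcommand{\thm}[1]{Theorem~\ref{#1}}
\newcommand{\sect}[1]{Section~\ref{#1}}
\newcommand{\lem}[1]{Lemma~\ref{#1}}

\begin{document}
\title{A short proof of the bulk embedding theorem for hybrid quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hybrid quantum memory is a finite direct sum of matrix algebras, and its
shape lists their sizes. Kuperberg proved that $N$ copies of one such memory
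embed in $N(1+o(1))$ copies of another exactly when, for every $p \ge 1$, the
$p$-norm of the first shape is at most that of the second. We give a short,
self-contained proof. The large deviation estimates of the original are
replaced by the intermediate value theorem and a union bound, and no packing
algorithm is needed. The proof also shows that $N+O(\log N)$ copies suffice
whenever the norm inequalities hold. An example shows that some pairs of
memories need an overhead of this order.
\end{abstract}
\maketitle

\section{Introduction}
\label{s:intro}

A storage device may hold a classical symbol together with a quantum system
whose dimension depends on that symbol. The observables of such a
\emph{hybrid memory} form an algebra
$$\cA = \cM_{a_1} \oplus \cdots \oplus \cM_{a_r},$$
where $\cM_a$ denotes the complex $a \times a$ matrices. The vector
$\lambda(\cA) = (a_1,\ldots,a_r)$ is its \emph{shape}. For instance, a bit has
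shape $(1,1)$ and a qubit has shape $(2)$. Shapes are compared by their norms
$$\|\lambda(\cA)\|_p = \Bigl(\sum_i a_i^p\Bigr)^{1/p}, \qquad
\|\lambda(\cA)\|_\infty = \max_i a_i.$$

We write $\cA \injects \cB$ if there is an injective $*$-homomorphism, unital
or not, from $\cA$ to $\cB$. Following Kuperberg \cite{K}, we say that $\cA$
\emph{bulk-embeds} in $\cB$ if each rational $\eps > 0$ admits an $N \ge 1$,
with $N\eps$ an integer, for which
$\cA^{\otimes N} \injects \cB^{\otimes N(1+\eps)}$. The purpose of this
article is a simpler proof of his main theorem \cite[Thm.~1.1]{K}.

\begin{theorem}[Kuperberg] A hybrid memory $\cA$ bulk-embeds in a hybrid
memory $\cB$ if and only if
$$\|\lambda(\cA)\|_p \le \|\lambda(\cB)\|_p$$
for every $p \in [1,\infty]$.
\label{th:embed} \end{theorem}

Necessity is quick, and we argue as in \cite{K}. The norms multiply under
tensor products and cannot decrease under embeddings; see \eqref{e:mult} and
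\eqref{e:mono} below. A bulk embedding therefore gives
$\|\lambda(\cA)\|_p \le \|\lambda(\cB)\|_p^{1+\eps}$, and we let $\eps \to 0$.

We prove sufficiency in the following explicit form.

\begin{theorem} Let $\cA$ and $\cB$ be hybrid memories, where $\cA$ has $r$
summands. Let $M$ and $N$ be positive integers such that
$$\|\lambda(\cA)\|_p^M \le \|\lambda(\cB)\|_p^N$$
for every $p \in [1,\infty)$. Then
$$\cA^{\otimes M} \injects \cB^{\otimes (N+1+t)}$$
for every integer $t$ with $2^t \ge 4N(M+1)^r$.
\label{th:finite} \end{theorem}

To deduce \thm{th:embed}, take $M = N$ to be a large multiple of the
denominator of $\eps$, and take $t = N\eps - 1$. Taking the least admissible
$t$ instead shows that $O(\log N)$ extra copies of $\cB$ are enough.
\sect{s:overhead} gives a pair of memories for which this order is optimal.

Kuperberg's proof compares the two tensor powers at all size thresholds at
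once. An inductive greedy packing lemma reduces the problem to an inequality
between tail sums of the shapes. One tail is bounded above by Chernoff's
inequality, and the other is bounded below by a second-moment form of
Cram\'er's theorem. After a reduction to strict norm inequalities, further
estimates make the comparison uniform in the threshold. We know of no other
published proof. Kim and Lee \cite{KL} quote the theorem, and Delsol, Fawzi,
Gao, and Rahaman \cite{DFGR} rely on the original argument to compute
emulation rates of idempotent channels. The analogous result of Aubrun and
Nechita for majorization \cite{AN} also rests on a variant of Cram\'er's
theorem.

Our proof treats one size at a time. The summands of $\cA^{\otimes M}$ have
only polynomially many sizes, so we can afford separate storage for each size
$x$. We choose a random summand of $\cB^{\otimes N}$, weighted by the $p$th
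power of its size. Outside of one easy case, $p$ can be tuned so that the size
is below $x$ with probability exactly $\frac12$. Now turn one such summand into
an independent one, a tensor factor at a time. With probability $\frac14$ the
size starts below $x$ and ends at or above $x$, so on the way it comes within
one factor of $x$. Summands of nearly the right size are therefore plentiful,
which is all that we need.

The ingredients are familiar. The bin-packing model is taken from
\cite{K,Bratteli}. The weighting is the exponential tilt of Esscher and
Cram\'er \cite{DZ}, which also appears in \cite{K} as a thermal state. The
count of sizes is the first step of the method of types \cite{Csiszar}, and
neglecting a subexponential number of direct summands is standard in the
asymptotic theory of tensors \cite{Strassen}. Changing one coordinate at a time
is the hybrid argument of cryptography \cite{GM}; we call it \emph{splicing} to
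avoid a clash of names. Our contribution is to tilt to the median and then
splice, and to observe that this suffices for the theorem.

\section{Memory}
\label{s:memory}

All memories are non-zero and finite-dimensional, so a shape is a non-empty
finite list of positive integers. Since
$\cM_a \otimes \cM_b \cong \cM_{ab}$, the shape of a tensor product consists of
all products of one entry from each factor. Hence
\begin{equation}
\|\lambda(\cA \otimes \cB)\|_p = \|\lambda(\cA)\|_p\,\|\lambda(\cB)\|_p.
\label{e:mult} \end{equation}

Embeddings can be composed, summed, and tensored. The direct sum of $c$ copies
of $\cB$ is $\C^c \otimes \cB$. Every memory $\cB$ other than $\C$ contains two
non-zero orthogonal projections, so $\C^2 \injects \cB$ and
\begin{equation}
\C^{2^t} \injects \cB^{\otimes t}.
\label{e:bits} \end{equation}

\section{Embeddings}
\label{s:embed}

\subsection{Bin packing}
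\label{s:bin}

Call the entries $a_i$ of $\lambda(\cA)$ \emph{blocks} and the entries $b_j$ of
$\lambda(\cB)$ \emph{bins}. A \emph{packing} assigns each block to a bin so
that the blocks in bin $j$ have total size at most $b_j$.

A packing exists if and only if $\cA \injects \cB$. Given a packing, we place
the matrices assigned to each bin along its diagonal and pad with zeros.
Conversely, an embedding makes each $\C^{b_j}$ a representation of $\cA$. This
representation is a direct sum of copies of the irreducible representations
$\C^{a_i}$ and a subspace on which $\cA$ acts as zero. By injectivity each $i$
occurs for some $j$, and we assign block $i$ to one such bin.

For finite $p \ge 1$, the blocks in bin $j$ satisfy
$\sum a_i^p \le (\sum a_i)^p \le b_j^p$. Summing over $j$ shows that
\begin{equation}
\cA \injects \cB \implies \|\lambda(\cA)\|_p \le \|\lambda(\cB)\|_p,
\label{e:mono} \end{equation}
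and the case $p = \infty$ follows in the limit.

\subsection{Splicing}
\label{s:splice}

\begin{lemma} Let $\cB$ be a memory, and let $m$, $x$, and $N$ be positive
integers such that
$$m x^p \le \|\lambda(\cB)\|_p^{pN}$$
for every $p \in [1,\infty)$. Then at least $m/(4N)$ blocks of size $x$ can be
packed in $\cB^{\otimes (N+1)}$.
\label{l:splice} \end{lemma}

\begin{proof} Let $b_1 \ge \cdots \ge b_k \ge 1$ be the shape of $\cB$. The
bins of $\cB^{\otimes N}$ are indexed by words $w \in \{1,\ldots,k\}^N$, and
have sizes $|w| = b_{w_1} \cdots b_{w_N}$. Appending the letter $1$ to $w$
gives a bin of $\cB^{\otimes (N+1)}$ of size $b_1|w|$. Together these bins hold
$$K = \sum_w \left\lfloor \frac{b_1|w|}{x} \right\rfloor$$
blocks of size $x$. We show that $K \ge m/(4N)$.

Let $P_p$ be the distribution on words in which the letters are independent,
and the letter $j$ has probability proportional to $b_j^p$. By hypothesis,
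\begin{equation}
P_p(w) = \frac{|w|^p}{\|\lambda(\cB)\|_p^{pN}}
    \le \frac1m \left(\frac{|w|}{x}\right)^p.
\label{e:prob} \end{equation}
Call $w$ \emph{small} if $|w| < x$ and \emph{large} otherwise, and let $s(p)$
be the $P_p$-probability that a word is small. The function $s$ is continuous,
and $s(p) \to 0$ as $p \to \infty$ by \eqref{e:prob}. So either
$s(1) \le \frac12$, or $s(p) = \frac12$ for some $p > 1$.

Suppose that $s(1) \le \frac12$. Since $y \le 2\lfloor y \rfloor$ for
$y \ge 1$, inequality \eqref{e:prob} gives
$$\frac12 \le \sum_{w \text{ large}} P_1(w)
    \le \frac1m \sum_{w \text{ large}} \frac{|w|}{x} \le \frac{2K}{m}.$$
Thus $K \ge m/4$.

Suppose instead that $s(p) = \frac12$. Draw words $u$ and $v$ independently
from $P_p$, and splice them:
$$w^{(i)} = v_1 \cdots v_i\, u_{i+1} \cdots u_N, \qquad 0 \le i \le N.$$
Each $w^{(i)}$ has distribution $P_p$. With probability $\frac14$, the word
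$w^{(0)} = u$ is small and the word $w^{(N)} = v$ is large. In that event there
is an $i < N$ with $w^{(i)}$ small and $w^{(i+1)}$ large. Changing one letter
multiplies the size by at most $b_1$, so this $w^{(i)}$ lies in
$$W = \{w : |w| < x \le b_1|w|\}.$$
Every word in $W$ has probability at most $1/m$ by \eqref{e:prob}, and
contributes at least $1$ to $K$. The union bound over $i = 0,\ldots,N-1$ now
gives
\[ \frac14 \le N P_p(W) \le \frac{NK}{m}. \qedhere \]
\end{proof}

\begin{proof}[Proof of \thm{th:finite}] If $\cB = \C$, the hypothesis at
$p = 1$ forces $\cA = \C$ and there is nothing to prove. Assume that
$\cB \ne \C$.

If $\cA^{\otimes M}$ has $m \ge 1$ blocks of size $x$, then by \eqref{e:mult},
$$m x^p \le \|\lambda(\cA)\|_p^{pM} \le \|\lambda(\cB)\|_p^{pN}$$
for every $p \in [1,\infty)$. By \lem{l:splice}, these $m$ blocks fit in a
direct sum of $4N$ copies of $\cB^{\otimes (N+1)}$. Every block size has the
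form $a_1^{e_1} \cdots a_r^{e_r}$ with integers $0 \le e_i \le M$, so at most
$(M+1)^r$ sizes occur. Giving each size its own copies uses at most
$4N(M+1)^r \le 2^t$ copies in all. By \eqref{e:bits},
\[ \cA^{\otimes M} \injects \C^{2^t} \otimes \cB^{\otimes (N+1)}
    \injects \cB^{\otimes (N+1+t)}. \qedhere \]
\end{proof}

This completes the proof of \thm{th:embed}.

\subsection{Overhead}
\label{s:overhead}

If all of the norm inequalities are strict, then eventually no extra copies are
needed. This refinement is implicit in Kuperberg's proof, and it is the form
used in \cite{DFGR}. It also follows from ours.

\begin{corollary} If $\|\lambda(\cA)\|_p < \|\lambda(\cB)\|_p$ for every
$p \in [1,\infty]$, then $\cA^{\otimes M} \injects \cB^{\otimes M}$ for all
sufficiently large $M$.
\label{c:strict} \end{corollary}

\begin{proof} The ratio $\log \|\lambda(\cA)\|_p / \log \|\lambda(\cB)\|_p$ is
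continuous and less than $1$ on the compact interval $[1,\infty]$, so it is at
most some $\theta \in (0,1)$. Apply \thm{th:finite} with
$N = \lceil \theta M \rceil$ and $t = M-N-1$. This $t$ grows linearly in $M$,
so it is admissible when $M$ is large.
\end{proof}

Without strictness, a logarithmic overhead can be unavoidable.

\begin{proposition} The memories $\cA = \C^8 \otimes \cM_2$ and
$\cB = \cM_4 \oplus \C^{16}$ satisfy the inequalities of \thm{th:embed}. If
$N \ge 1$ and $\cA^{\otimes N} \injects \cB^{\otimes n}$, then
$$n \ge N + \tfrac1{10} \log_2 N - 1.$$
\label{p:sharp} \end{proposition}

\begin{proof} The first claim holds because
$$\|\lambda(\cB)\|_p^p - \|\lambda(\cA)\|_p^p
    = 4^p + 16 - 8 \cdot 2^p = (2^p-4)^2.$$
Both algebras have dimension $32$, so an embedding requires $n \ge N$. The
blocks of $\cA^{\otimes N}$ all have size $2^N$, and their total size is
$16^N$. The memory $\cB^{\otimes n}$ has $\binom{n}{j} 16^{n-j}$ bins of size
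$4^j$, and only those with $j \ge N/2$ can hold a block. By the standard bound
$\binom{n}{j} \le 2^n/\sqrt{n}$,
$$16^N \le 16^n \sum_{j \ge N/2} \binom{n}{j} 4^{-j}
    \le \frac{32^n}{\sqrt{n}} \cdot \frac43 \cdot 2^{-N}.$$
Thus $32^{n-N} \ge \frac34 \sqrt{N}$, and we take logarithms.
\end{proof}

\section{Discussion}

\lem{l:splice} does the work of Cram\'er's lower bound. The usual proof of that
bound tilts until the \emph{mean} of $\log |w|$ is at the threshold, and then
needs a concentration estimate to find probability nearby. The short proof of
Cerf and Petit \cite{CP} uses convex duality instead, and the method of types
uses entropy estimates for multinomial coefficients. With the \emph{median} at
the threshold, it is enough to know that a set of probability $\frac12$ in a
product of $N$ spaces has a boundary of probability at least $1/(4N)$. This is
a very crude isoperimetric inequality (see \cite{BG} for finer ones), and
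splicing is its whole proof. The loss $4N$ does not depend on $x$, on $p$, or
even on $\cB$, which is why no uniformity argument is needed.

The proof also shows that, in the bulk limit, it is enough to know how many
blocks of each single size fit in the tensor powers of a memory. The
corresponding counts for a channel are the hybrid capacities of Salzmann and
Singh \cite{SS}.

We have not revisited the capacity estimate and the noiseless coding theorem of
\cite{K}, which concern the entropies of a given state and are not needed for
\thm{th:embed}.

Finally, Corollary~\ref{c:strict} and Proposition~\ref{p:sharp} exhibit the two
extreme orders of overhead, zero and logarithmic. We have not determined the
optimal overhead for a general pair of memories whose norms are ordered but
agree at some $p$.

\end{document}
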